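# The Minimax Exponent of Dynamic Covariance Recovery with Intermittent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the spatial components of a dynamic covariance model can be estimated from a long recording of few subjects. In the model of Tsai, Kolar and Koyejo, $K$ sparse orthonormal components carry time-varying weights, and the noise need only be weaker than the components that are present. We let components switch off at unknown times. With $J$ time points, $o(\log J)$ subjects, $K\ge2$ and subpolynomial sparsity, the minimax squared error is $KJ^{-\kappa+o(1)}$, where $\kappa<1$ is a harmonic measure. If nonzero weights lie in $[1,c]$ and noise eigenvalues lie in $[0,b]$, then
$$\kappa=\frac2\pi\arccos\frac{(2c-1)b}{2c-b}.$$
The lower bound constructs noise that imitates a rotation of the components. The upper bound is attained by maximizing an oscillating contrast. A large constant multiple of $\log J$ subjects restores the parametric rate, and a small multiple does not.

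**Keywords:** Dynamic covariance; Common principal components; Minimax lower bound; Incidental parameters; Harmonic measure.

## 1 Introduction

This paper asks how many subjects are needed to recover the spatial components of a time-varying covariance matrix. Tsai, Kolar and Koyejo (2020) model functional connectivity as a weighted sum of $K$ fixed sparse components in dimension $P$, plus a noise matrix $E_j$ at each of $J$ time points. They assume no particular form for the noise. Its norm only has to be smaller than the smallest nonzero weight.

For Gaussian data, their guarantee requires $N\gtrsim K(P+\log J)$ subjects. Their error bound contains the term $J\max_j\|E_j\|_2^2$, so it does not give consistency at a fixed noise level. Its constants also diverge when a weight reaches zero, although the model permits zero weights and task experiments make them natural. Their simulations, meanwhile, use as few as one subject. One may therefore hope that a long recording can replace a large cohort.

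We show exactly how far this hope holds when components switch off. One subject suffices for consistency, but the rate is polynomially slower than parametric. While a component is silent, the noise can imitate a small rotation of it. Separating the two amounts to continuing an analytic function from the range of noise variances to the range of signal variances, and the cost of this continuation sets the exponent.

In summary, we prove a minimax lower bound, construct an estimator with the same exponent, and show that the parametric rate returns when $N$ is of order $\log J$. For the spatial components in this setting, the term $KP$ in the requirement on $N$ can thus be removed, as can the noise floor. The term $\log J$ cannot.

## 2 Background

### 2.1 Notation

We write $[J]=\{1,\ldots,J\}$ and $x_+=\max(x,0)$. The Euclidean and operator norms are $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $\|\mu\|$ is the total variation of a signed measure. The set $\mathcal V_s$ consists of the $P\times K$ matrices with orthonormal columns, each having at most $s$ nonzero entries. Our loss is the square of
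$$\operatorname{dist}(U,V)=\min_{\Pi}\|U\Pi-V\|_F,$$
where $\Pi$ ranges over signed permutation matrices. On $\mathcal V_s$ the loss is at most $2K$. We set
$$n=NJ,\qquad d=s\log(nP).$$
The letter $C$ denotes a constant that depends only on the parameters $b_0,b,c,\tau$ introduced below. Its value may change between occurrences.

### 2.2 Problem Statement

Fix $0\le b_0<b<1\le c$. For subjects $i\in[N]$ and times $j\in[J]$, we observe independent vectors
$$x_j^{(i)}\sim\mathcal N(0,\Omega_j),\qquad \Omega_j=V\operatorname{diag}(a_j)V^T+E_j,\qquad V=(v_1,\ldots,v_K)\in\mathcal V_s. \tag{1}$$
Component $k$ is *active* at time $j$ if $a_{kj}>0$, and *silent* otherwise. We impose two conditions.

- Every weight lies in $\{0\}\cup[1,c]$.
- The symmetric matrix $E_j$ annihilates the components active at time $j$. On their orthogonal complement, its eigenvalues lie in $[b_0,b]$.

The active components are therefore the leading eigenvectors of $\Omega_j$, and the spectrum of $\Omega_j$ lies in $[b_0,c]$. The weights, the activation times and the noise matrices are all unknown.

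Tsai et al. allow the signal to have rank below $K$, and they also describe the components as leading eigenvectors. We apply the latter requirement to active components only, so a silent component need not be an eigenvector of the noise. Our lower bound depends on this reading. It does not contradict their theorems, which need all $K$ weights to be positive at all times.

We assume no temporal smoothness. Every profile in $[0,c]^J$ satisfies their kernel constraint $a^TG^{-1}a\le\gamma^\star$ once $\gamma^\star\ge c^2J/\sigma_{\min}(G)$. This corresponds to lengthening a recording while its correlation time stays fixed.

Pooling over time, as in their spectral initialization, is inconsistent here. Take $K=P=2$ and $V=I$. Let $\Omega_j$ equal $cI$, $\operatorname{diag}(1,b)$ and a nondiagonal noise matrix, each for a third of the time. The average covariance is not diagonal, so its eigenvectors are wrong for every $N$.

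### 2.3 Related work

Common eigenvectors of several covariance matrices are studied by Flury (1984) and, for nonstationary sources, by Pham and Cardoso (2001). In those models the same vectors diagonalize every matrix. Vu and Lei (2013) treat sparse subspaces of a single covariance matrix, Zhang, Cai and Wu (2018) allow heteroskedastic noise, and Agterberg (2026) obtains optimal rates for a subspace shared by many noisy matrices. Bienstock et al. (2019) allow a covariance that drifts slowly. To our knowledge, no earlier work gives the rate in model (1).

For fixed $N$, model (1) has incidental parameters in the sense of Neyman and Scott (1948). Related scalar problems include detecting a heteroscedastic mixture (Cai, Jeng and Jin, 2011) and estimating a common mean under unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024).

Our proofs use two existing ideas. The first is to combine duality with complex analysis to find minimax exponents in mixture models, as in Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). Power laws for analytic continuation are classical; see Trefethen (2020), and Brown and Grabovsky (2024) for an exponent of a similar form. The second is to maximize a sum of one-dimensional contrasts, as in independent component analysis (Comon, 1994). Our curvature bound for such sums is a quantitative version of Peierls' inequality. The new ingredients are noise that imitates a rotation and a contrast that makes the two bounds meet.

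## 3 Methodology

### 3.1 Two contrast estimators

Given an even function $Q$ on $\mathbb R^P$ computed from the data, we estimate $V$ by
$$\widehat V\in\operatorname*{argmax}_{U\in\mathcal V_s}\ \sum_{k=1}^KQ(u_k). \tag{2}$$
Both of our choices satisfy
$$\mathbb EQ(u)=\frac1J\sum_{j=1}^Jf(u^T\Omega_ju) \tag{3}$$
for a scalar function $f$. Ideally $f$ would be convex and would vanish on the noise range. Gaussian expectations are analytic in the variance, however, so $f$ can only be approximately flat there.

To construct $f$, put
$$z(w)=\frac1w-\frac1{2c},\qquad \alpha=z(b),\qquad \beta=z(b_0),$$
with $\beta=\infty$ if $b_0=0$. For $0\le x\le\alpha$, define
$$\Theta(x)=\int_x^\alpha\frac{dt}{\{(\alpha^2-t^2)(1-t^2/\beta^2)\}^{1/2}},\qquad 
\Theta_1=\int_\alpha^\beta\frac{dt}{\{(t^2-\alpha^2)(1-t^2/\beta^2)\}^{1/2}}. \tag{4}$$
Call $\lambda>0$ *admissible* if $\beta=\infty$ or $\lambda\Theta_1\in\pi\mathbb Z$. Lemma 4.1 shows that $R=\cosh(\lambda\Theta)$ then extends analytically to the right half-plane.

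**Algorithm 1 (any number of subjects).**

1. Let $g$ be the inverse Laplace transform of $R(z)/\{z+1/(2c)\}^2$.
2. Set $\psi(y)=(\pi/2)^{1/2}\,|y|\,e^{y^2/(4c)}g(y^2/2)$.
3. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(y)=2\psi(y)1\{|y|\le T\}$.
4. Output (2) with $Q(u)=n^{-1}\sum_{i,j}\phi(u^Tx_j^{(i)})$.

With many subjects a simpler contrast is enough. Let $S_j=N^{-1}\sum_ix_j^{(i)}x_j^{(i)T}$ and $t_0=(1+b)/2$.

**Algorithm 2 (many subjects).**

1. Define $\rho$ by $\rho(0)=0$ and $\rho'(t)=\min\{1,(t-t_0)_+\}$.
2. Output (2) with $Q(u)=J^{-1}\sum_j\rho(u^TS_ju)$.

### 3.2 Selection of tuning parameters

In Algorithm 1, we take the smallest admissible $\lambda$ for which
$$M:=e^{\lambda\Theta(0)}\ge(2+n/d)^{1/2},$$
and we set $T=(4c\log M)^{1/2}$. Then $M^2\le C(2+n/d)$. The algorithms use the bounds $b_0,b,c$, but no information about the activation times.

## 4 Theory

### 4.1 Preliminaries

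Our exponent is
$$\kappa=\frac{\Theta\{z(1)\}}{\Theta(0)}\in(0,1). \tag{5}$$
It is the probability that planar Brownian motion started at $z(1)$ hits the imaginary axis before the segment $[\alpha,\beta]$. When $b_0=0$, we have $\Theta(x)=\arccos(x/\alpha)$, which gives the formula in the abstract. For example, $c=1$ and $b=2/3$ give $\kappa=2/3$. As $b_0$ increases to $b$, the noise becomes known and $\kappa$ tends to one.

The two parts of the next lemma drive the upper and lower bounds, respectively.

**Lemma 4.1.** *Let $0<x<\alpha<\beta\le\infty$ be arbitrary, define $\Theta$ by (4), and put $\kappa_x=\Theta(x)/\Theta(0)$.*

*(a) For admissible $\lambda$, the function $R=\cosh(\lambda\Theta)$ extends analytically to $\operatorname{Re}z>0$ and is real on the positive axis. It satisfies $|R|\le e^{\lambda\Theta(0)}$ everywhere and $|R|\le1$ on $[\alpha,\beta]$.*

*(b) If $\beta<\infty$ and $M\ge1$, there is a signed measure $\mu$ on $[\alpha,\beta]$ such that*
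$$\|\mu\|\le M^{\kappa_x},\qquad \sup_{r\ge0}\Big|e^{-xr}-\int e^{-zr}\mu(dz)\Big|\le M^{\kappa_x-1}.$$

### 4.2 Assumptions and Main Results

To be recovered individually, components must appear and must be distinguishable. Fix $\tau\in(0,1/5]$.

**Assumption 1.** Each component is active at no fewer than $\tau J$ time points. For each pair of components, there are at least $\tau J$ time points at which exactly one of the two is active.

Let $\mathcal R=\inf_{\widehat V}\sup\mathbb E\operatorname{dist}^2(\widehat V,V)$, where the supremum is over all instances of (1) that satisfy Assumption 1. Throughout, $2\le K\le P$ and $2\le s\le P$.

**Theorem 4.2 (Lower bound).** *If $J\ge200\log(8K^2)$ and $N\le\log J$, then*
$$\mathcal R\ge\frac{KJ^{-\kappa}}{(\log J)^6}\Big(\frac{N}{C\log J}\Big)^N.$$

**Theorem 4.3 (Upper bound).** *Under Assumption 1, for all $N$ and $J$, Algorithm 1 satisfies*
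$$\mathbb E\operatorname{dist}^2(\widehat V,V)\le CK\Big(\frac dn\Big)^{\kappa}\log^4\Big(2+\frac nd\Big).$$

**Theorem 4.4 (Many subjects).** *Under Assumption 1, if $N\ge C\log(2J)$, then Algorithm 2 satisfies*
$$\mathbb E\operatorname{dist}^2(\widehat V,V)\le CKd/n.$$

With $\nu=N/\log J$, the last factor in Theorem 4.2 equals $J^{-\nu\log(C/\nu)}$. Its exponent tends to zero with $\nu$, which gives the following consequence.

**Corollary 4.5.** *Let $J\to\infty$ with $s\log P=J^{o(1)}$. There are constants $0<\nu_0<\nu_1$ such that the following hold for large $J$.*

1. *If $N=o(\log J)$, then $\mathcal R=KJ^{-\kappa+o(1)}$.*
2. *If $N\le\nu_0\log J$, then $\mathcal R\ge KJ^{-(1+\kappa)/2}$.*
3. *If $N\ge\nu_1\log J$, then $\mathcal R\le CKd/(NJ)$.*

For fixed $N$, $s$ and $P$, the two bounds agree up to a power of $\log J$. The lower bound does not rely on nearly singular covariances, since it allows $b_0>0$. It also survives moderate smoothness. If the weights and the noise are constant on known blocks of length $L$, the experiment is (1) with $NL$ subjects and $J/L$ time points. The exponent therefore remains $\kappa$ whenever $NL=o(\log J)$.

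### 4.3 Curvature of the Contrast

Both upper bounds follow from one deterministic statement.

**Lemma 4.6.** *Suppose that Assumption 1 and (3) hold. Let $f_0$ be a convex Lipschitz function on $[0,c]$ that vanishes on $[0,b]$, and suppose that $\Gamma=f_0(1)-2f_0(t_0)>0$. Assume that $f-f_0$ is $\epsilon_1$-Lipschitz on $[b_0,c]$ and that $Q-\mathbb EQ$ is $\epsilon_2$-Lipschitz on the $s$-sparse unit vectors. Then every maximizer in (2) satisfies*
$$\operatorname{dist}(\widehat V,V)\le\frac{8K^{1/2}(2c\epsilon_1+\epsilon_2)}{\tau\Gamma}.$$

For Algorithm 1, we will show that $\epsilon_1$ and $\epsilon_2$ are at most powers of $\log M$, while $\Gamma$ is at least of order $M^\kappa/\log M$.

### 4.4 Noise That Imitates a Rotation

The lower bound is assembled from two-dimensional blocks. Let $V_\pm$ be the planar rotations through the angles $\pm\vartheta$.

**Proposition 4.7.** *There is a constant $\delta_0>0$ such that, for all $0<\delta\le\delta_0$, $M\ge e$ and $N\ge1$, there are an angle $\vartheta\in(0,\pi/8]$ with*
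$$\sin\vartheta\ge C^{-1}\delta(\log M)^{-2}M^{-\kappa-C\delta}$$
*and distributions $\pi_\pm$ on $2\times2$ covariance matrices with the following properties.*

*(a) A draw from $\pi_\pm$ satisfies the conditions of Section 2.2 with $V=V_\pm$. Both components are active with probability $1/4$, only the first with probability $1/4$, and neither with probability $1/2$.*

*(b) Let $\bar p_\pm$ be the joint density of $N$ Gaussian vectors that share one covariance drawn from $\pi_\pm$. Then*
$$\int\frac{(\bar p_+-\bar p_-)^2}{\bar p_-}\le9M^{-2}(C/\delta)^{N/2}.$$

Taking $M$ near $J^{1/2}$ makes a rotation of size about $J^{-\kappa/2}$ undetectable.

## 5 Discussion

Several questions remain open. We have not determined the exact power of $\log J$, the exponent when $N/\log J$ tends to a positive constant, or the sharp dependence on $s$ when $s$ grows polynomially in $J$. Our lower bound uses times at which two components are active together, so the case $K=1$ may have a larger exponent. Finally, our estimators are global maximizers and assume that $b_0,b,c$ are known. It would be useful to attain the same rate adaptively, and by an iterative method like that of Tsai et al.

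# Supplementary material

## A Proof of Lemma 4.1

We use the conformal map described in Result E.1.

*Part (a).* The positive real axis is mapped to the sides $\operatorname{Im}\Theta=0$, $\operatorname{Re}\Theta=0$ and, if $\beta<\infty$, $\operatorname{Im}\Theta=-\Theta_1$. For admissible $\lambda$, the function $\cosh(\lambda\Theta)$ is real on all of these sides. Schwarz reflection extends it from the first quadrant to the right half-plane. Both bounds follow from $|\cosh\zeta|\le e^{|\operatorname{Re}\zeta|}$.

*Part (b).* Let $I=[\alpha,\beta]$. By reflection, $\operatorname{Re}\Theta/\Theta(0)$ extends to a bounded harmonic function on the right half-plane with $I$ removed. It equals one on the imaginary axis and zero on $I$. Hence the harmonic measure of $I$ at $x$ is $1-\kappa_x$.

For real $h\in L^1(0,\infty)$, the Laplace transform $\hat h$ is bounded by $\|h\|_1$ on the half-plane. Result E.2 and the weighted arithmetic–geometric mean inequality give
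$$|\hat h(x)|\le\|h\|_1^{\kappa_x}\Big(\max_I|\hat h|\Big)^{1-\kappa_x}\le M^{\kappa_x-1}\|h\|_1+M^{\kappa_x}\max_I|\hat h|.$$
Apply the Hahn–Banach theorem to the functional $(h,\hat h|_I)\mapsto\hat h(x)$, defined on a subspace of $L^1(0,\infty)\oplus C(I)$. We obtain a function $\varrho$ and a measure $\mu$, with $\|\varrho\|_\infty\le M^{\kappa_x-1}$ and $\|\mu\|\le M^{\kappa_x}$, such that
$$\hat h(x)=\int h\varrho+\int\hat h\,d\mu\quad\text{for every }h.$$
Thus $e^{-xr}-\int e^{-zr}\mu(dz)=\varrho(r)$ almost everywhere. The left side is continuous, so the bound holds for every $r\ge0$. ∎

## B Proof of Lemma 4.6

Let $U\in\mathcal V_s$ and put $W_{lk}=(u_l^Tv_k)^2$. All row and column sums of $W$ are at most one.

*Step 1: a scalar inequality.* Write $f_0(w)=\int(w-t)_+\,m(dt)$ for a nonnegative measure $m$ on $[b,c]$. For $a\in[1,c]$, $p\in[0,1]$ and $t\in[b,a]$,
$$p(a-t)_+-\{pa+(1-p)b-t\}_+=\min\{p(a-t),(1-p)(t-b)\}.$$
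This is at least $p(1-p)\{\min(1-t,t-b)\}_+$. The same lower bound holds for $t>a$, where both sides vanish. For $t\ge b$ we have $\{\min(1-t,t-b)\}_+=(1-t)_+-2(t_0-t)_+$. Integrating against $m$ therefore gives
$$f_0\{pa+(1-p)b\}\le pf_0(a)-\Gamma p(1-p). \tag{6}$$

*Step 2: one time point.* Fix $j$, let $\mathcal A$ be the active set, and put $p_l=\sum_{k\in\mathcal A}W_{lk}$. Then
$$u_l^T\Omega_ju_l\le\sum_{k\in\mathcal A}W_{lk}a_{kj}+(1-p_l)b.$$
Since $f_0$ is nondecreasing, (6) and Jensen's inequality yield
$$f_0(u_l^T\Omega_ju_l)\le\sum_{k\in\mathcal A}W_{lk}f_0(a_{kj})-\Gamma p_l(1-p_l).$$
A silent component has $v_k^T\Omega_jv_k\le b$, and an active one has $f_0(a_{kj})\ge f_0(1)\ge\Gamma$. Also $1-p_l\ge\sum_{k'\notin\mathcal A}W_{lk'}$. It follows that
$$\sum_k\{f_0(v_k^T\Omega_jv_k)-f_0(u_k^T\Omega_ju_k)\}\ge\Gamma\Big\{\sum_{k\in\mathcal A}\Big(1-\sum_lW_{lk}\Big)+\sum_l\sum_{k\in\mathcal A,\,k'\notin\mathcal A}W_{lk}W_{lk'}\Big\}.$$

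*Step 3: averaging.* Let $w_l=\sum_kW_{lk}$. By Assumption 1, the average over $j$ of the last display is at least
$$\tau\Gamma\sum_l\Big\{1-w_l+\frac12\Big(w_l^2-\sum_kW_{lk}^2\Big)\Big\}\ge\frac{\tau\Gamma}2\sum_l\Big(1-\max_kW_{lk}\Big).$$
The entries of $W$ that exceed $1/2$ form a partial matching. Extend it to a permutation. With the better sign, a matched column contributes at most $2(1-\max_kW_{lk})$ to the loss. Any other column contributes at most $2\le4(1-\max_kW_{lk})$. The average is therefore at least $\tau\Gamma\operatorname{dist}^2(U,V)/8$.

*Step 4: the maximizer.* Take $U=\widehat V$, with its columns ordered and signed to attain the distance. The objective is unchanged by this operation. Since $|u^T\Omega_ju-v^T\Omega_jv|\le2c\|u-v\|_2$ for unit vectors,
$$0\le\sum_k\{Q(u_k)-Q(v_k)\}\le-\frac{\tau\Gamma}8\operatorname{dist}^2(U,V)+(2c\epsilon_1+\epsilon_2)K^{1/2}\operatorname{dist}(U,V).\qquad∎$$

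## C Proofs of the Upper Bounds

### C.1 Discretization

Let $\mathcal B$ be the set of vectors in the unit ball with at most $2s$ nonzero entries. Write $\xi(u,e)=e^T\nabla Q(u)$.

**Lemma C.1.** *Suppose that $\xi$ is Lipschitz on $\mathcal B^2$, with a random constant whose mean is at most $C(nP)^2$. Suppose also that, for each $(u,e)\in\mathcal B^2$ and $x>0$, we have $|\xi-\mathbb E\xi|\le\epsilon(x)$ with probability at least $1-2e^{-x}$. Then, with probability at least $1-3/n$, Lemma 4.6 applies with $\epsilon_2=\epsilon(Cd)+C/n$.*

*Proof.* The set $\mathcal B^2$ has a net of radius $(nP)^{-4}$ and size at most $e^{Cd}$. A union bound controls $\xi-\mathbb E\xi$ on the net, except with probability $2/n$. By Markov's inequality, the Lipschitz constant is at most $Cn(nP)^2$, except with probability $1/n$. Passing from the net to $\mathcal B^2$ then costs at most $C/n$. Finally, the segment between two $s$-sparse unit vectors lies in $\mathcal B$, as does its unit direction. Integrate $\xi-\mathbb E\xi$ along this segment. ∎

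The exceptional event adds at most $6K/n$ to the risk, which is absorbed in both theorems.

### C.2 Proof of Theorem 4.3

The claim is trivial when $n/d$ is bounded. We may therefore assume that $n/d$, and hence $\lambda$, exceeds a large constant.

*Step 1: the mean.* The function $R(z)/\{z+1/(2c)\}^2$ is analytic in the right half-plane and is bounded there by $M|z+1/(2c)|^{-2}$. By the Paley–Wiener theorem, it is the Laplace transform of a real function $g$. The inversion formula gives $|g|\le cM$. Hence
$$|\psi(y)|\le CM|y|e^{y^2/(4c)},\qquad|\phi'(y)|\le CM\exp\Big\{\frac{\min(y^2,T^2)}{4c}\Big\}\le CM^2. \tag{7}$$

Let $Y\sim\mathcal N(0,w)$ with $0<w\le c$. The variable $r=Y^2/2$ has density $(\pi wr)^{-1/2}e^{-r/w}$, so
$$\mathbb E\psi(Y)=w^{-1/2}\int_0^\infty g(r)e^{-z(w)r}dr=w^{3/2}R\{z(w)\}.$$
Equation (3) holds with $f(w)=\mathbb E\phi(Y)$. The heat equation gives $f'(w)=\mathbb E[\psi(Y)1\{|Y|\le T\}]$. The bound on $\psi$ in (7) is increasing in $|y|$, so the truncation error is at most its bound at $w=c$:
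$$\big|f'(w)-w^{3/2}R\{z(w)\}\big|\le CM\int_T^\infty ye^{-y^2/(4c)}dy\le C.$$

Define $f_0=0$ on $[0,b]$, and
$$f_0'(w)=w^{3/2}\cosh[\lambda\Theta\{z(w)\}]\qquad(b<w\le c).$$
This derivative is positive and increasing, so $f_0$ is convex. Since $|R|\le1$ on $[\alpha,\beta]$, we can take $\epsilon_1=C$.

The function $\Theta\circ z$ is Lipschitz near one. Integrating $f_0'$ over $[1-1/\lambda,1]$ therefore gives $f_0(1)\ge M^\kappa/(C\lambda)$. In contrast, $f_0(t_0)\le e^{\lambda\Theta\{z(t_0)\}}$, and $\Theta\{z(t_0)\}<\Theta\{z(1)\}$. For large $\lambda$ we conclude that
$$\Gamma\ge M^\kappa/(C\log M). \tag{8}$$

*Step 2: the fluctuation.* Fix $u,e\in\mathcal B$. Then $\xi(u,e)$ is the average of $n$ independent terms $X=\phi'(u^Tx)\,e^Tx$. For independent standard normal variables $Z$ and $Z'$, we can write $u^Tx=w^{1/2}Z$ with $w\le c$, and $|e^Tx|\le c^{1/2}(|Z|+|Z'|)$.

Put $t=T/c^{1/2}\ge1$. For every real $y$,
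$$e^{\min(y^2,t^2)/2}\,e^{-y^2/2}\le e^{-(|y|-t)_+^2/2}.$$
Together with (7), this gives, for every integer $k\ge2$,
$$\mathbb E|X|^k\le(CM^2)^{k-2}\,C^kM^2\,\mathbb E\big[e^{\min(Z^2,t^2)/2}(|Z|+|Z'|)^k\big]\le k!\,(CM^2T^3)(CM^2T)^{k-2}.$$
By Result E.3(a), we may take
$$\epsilon(x)=C\{MT^{3/2}(x/n)^{1/2}+M^2Tx/n\}.$$
The Lipschitz condition of Lemma C.1 follows from $\|\phi'\|_\infty+\|\phi''\|_\infty\le Cn^2$ and $\mathbb E\|x\|_2^2\le cP$. Since $M^2\le Cn/d$, that lemma gives $\epsilon_2\le CT^{3/2}\le C(\log M)^{3/4}$.

Lemma 4.6 and (8) now yield
$$\operatorname{dist}^2(\widehat V,V)\le CK(\log M)^{7/2}M^{-2\kappa}$$
outside the exceptional event. This proves the theorem. ∎

### C.3 Proof of Theorem 4.4

We may assume $d\le n$. Let $H=\chi^2_N/N$. Equation (3) holds with the convex function $f(w)=\mathbb E\rho(wH)$. Since $t_0>b$, a Chernoff bound gives
$$0\le f'(b)\le\mathbb E[H1\{H>t_0/b\}]\le Ce^{-N/C}\le Cn^{-1/2}.$$
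The last inequality uses the assumption on $N$.

Define $f_0(0)=0$ and $f_0'=\{f'-f'(b)\}_+$. Then $f_0$ is convex and vanishes on $[0,b]$, and we can take $\epsilon_1=f'(b)$. On $[0,1]$ we have $|f_0-\rho|\le(2/N)^{1/2}+\epsilon_1$. Since $\rho(t_0)=0<\rho(1)$, this gives $\Gamma\ge1/C$ when $N$ exceeds a constant.

Here $\xi(u,e)$ is the average over $j$ of $X_j=2\rho'(A_j)B_j$, where $A_j=u^TS_ju$ and $B_j=e^TS_ju$. The function $\rho'$ is $1$-Lipschitz and takes values in $[0,1]$. Therefore
$$|X_j-2\rho'(\mathbb EA_j)\mathbb EB_j|\le2|B_j-\mathbb EB_j|+2c|A_j-\mathbb EA_j|.$$
Both $A_j$ and $B_j$ are averages of $N$ independent products of Gaussian variables with variance at most $c$. Bernstein's inequality then implies
$$(\mathbb E|X_j-\mathbb EX_j|^k)^{1/k}\le C\{(k/N)^{1/2}+k/N\}.$$
By Result E.3(b), we may take $\epsilon(x)=C\{(x/n)^{1/2}+x/n\}$. The Lipschitz condition of Lemma C.1 holds because $\mathbb E\|S_j\|_2^2\le3c^2P^2$. Thus $\epsilon_2\le C(d/n)^{1/2}$, and Lemma 4.6 completes the proof. ∎

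## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4.7

Fix a constant $q\in(1/b,1/b_0)$, where $1/0=\infty$. We take $\delta_0$ small enough for each of the finitely many requirements below. Put
$$h=\delta/4,\qquad m=\lceil\log M\rceil+1,\qquad\beta'=\min(\beta-2\delta,1/\delta).$$

The exponent in Lemma 4.1 is a smooth function of $(x/\alpha,\alpha/\beta)\in(0,1)\times[0,1)$. Hence there is $\kappa_+=\kappa+C\delta\le1$ that bounds the exponent of the triple $(x,\alpha,\beta')$ whenever $|x-z(1)|\le\delta$. Define $\omega_*$ and $\vartheta\in(0,\pi/8]$ by
$$\omega_*=\frac{hM^{-\kappa_+}}{4m^2}=(q-1)\sin\vartheta\cos\vartheta. \tag{9}$$
The stated lower bound on $\sin\vartheta$ follows.

*Step 1: the rotated state.* When only the first component is active, we use the covariance $V_\pm\operatorname{diag}(1,1/q)V_\pm^T$. Its inverse has off-diagonal entry $\mp\omega_*$ and diagonal entries
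$$\zeta_*=1+(q-1)\sin^2\vartheta\in[1,1+\delta],\qquad\zeta_2=q-(q-1)\sin^2\vartheta\in[q-\delta,q].$$

Collect the two coordinates of the $N$ observations in $y,y'\in\mathbb R^N$. Put $r=\|y\|_2^2/2$, $r'=\|y'\|_2^2/2$ and $\eta=y^Ty'$, so that $|\eta|\le r+r'$. Consider the precision matrix with diagonal $(\zeta,\zeta_2)$ and off-diagonal entry $-\omega$. The corresponding density is
$$p_{\zeta,\omega}=(2\pi)^{-N}(\zeta\zeta_2-\omega^2)^{N/2}\exp(-\zeta r-\zeta_2r'+\omega\eta).$$
The rotated states are $p_{\zeta_*,\pm\omega_*}$, and $\zeta_*\zeta_2-\omega_*^2=q$. Their difference is proportional to $e^{-\zeta_*r-\zeta_2r'}\sinh(\omega_*\eta)$. We imitate the factors $e^{-\zeta_*r}$ and $\sinh(\omega_*\eta)$ separately.

*Step 2: the diagonal entry.* Let $\zeta_0=1/(2c)+\delta$. Apply Lemma 4.1(b) to $(\zeta_*-\zeta_0,\alpha,\beta')$, and translate the resulting measure by $\zeta_0$. We obtain a measure $\mu$ on a compact subset of $[1/b+\delta,1/b_0-\delta]$ with $\|\mu\|\le M^{\kappa_+}$. Its transform $F(r)=\int e^{-\zeta r}\mu(d\zeta)$ satisfies
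$$|e^{-\zeta_*r}-F(r)|\le M^{\kappa_+-1}e^{-\zeta_0r},\qquad|F(r)|\le2e^{-\zeta_0r}. \tag{10}$$

*Step 3: the off-diagonal entry.* Interpolate $\omega\mapsto\sinh(\omega\eta)$ at the nodes $\omega_i=ih/m$, $|i|\le m$, and evaluate the interpolant at $\omega_*$. Put $\theta=m\omega_*/h\le1/2$. For $i\ne0$, the Lagrange weights satisfy
$$|\ell_i|=\frac{\theta\prod_{k=1}^m(k^2-\theta^2)}{|i-\theta|\,(m+i)!\,(m-i)!}\le2\theta.$$
By (9), it follows that $\sum_{i\ne0}|\ell_i|\le4m\theta=M^{-\kappa_+}$. The node at zero contributes nothing to the interpolant. The interpolation remainder formula and $m!\le e\,m^{m+1/2}e^{-m}$ give
$$\Big|\sinh(\omega_*\eta)-\sum_{i\ne0}\ell_i\sinh(\omega_i\eta)\Big|\le\frac{|\eta|^{2m+1}e^{h|\eta|}}{(2m+1)!}\Big(\frac hm\Big)^{2m+1}m!^2\le e^{2-2m}e^{2h|\eta|}\le M^{-1}e^{2h|\eta|}. \tag{11}$$
In addition,
$$|\sinh(\omega_*\eta)|\le(\omega_*/h)e^{2h|\eta|}\le M^{-\kappa_+}e^{2h|\eta|}. \tag{12}$$

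*Step 4: the two distributions.* Let $\zeta$ lie in the support of $\mu$, and let $|\omega|\le h$. The eigenvalues of the associated precision matrix are within $h$ of its diagonal entries, so they lie in $[1/b,1/b_0]$. Its inverse is therefore a valid noise matrix with both components silent. Moreover,
$$\zeta\zeta_2-\omega^2\ge(q-\delta)/b-\delta^2\ge q.$$

Define a signed measure on these states by placing, for each $i\ne0$, the mass
$$\ell_i\Big(\frac q{\zeta\zeta_2-\omega_i^2}\Big)^{N/2}\mu(d\zeta)$$
at $(\zeta,\omega_i)$. Its total variation is at most $\|\mu\|\sum_{i\ne0}|\ell_i|\le1$. Write its Jordan decomposition as $\nu^+-\nu^-$. The distribution $\pi_\pm$ assigns:

- mass $1/4$ to $cI$, with both components active;
- mass $1/4$ to the rotated state $(\zeta_*,\pm\omega_*)$;
- mass $\nu^+(d\zeta,d\omega)/4$ to the noise state $(\zeta,\mp\omega)$;
- mass $\nu^-(d\zeta,d\omega)/4$ to the noise state $(\zeta,\pm\omega)$;
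- the remaining mass to the noise matrix $I/q$.

This proves part (a).

*Step 5: the divergence.* By construction,
$$\bar p_+-\bar p_-=\frac{q^{N/2}e^{-\zeta_2r'}}{2(2\pi)^N}\Big\{e^{-\zeta_*r}\sinh(\omega_*\eta)-F(r)\sum_{i\ne0}\ell_i\sinh(\omega_i\eta)\Big\}.$$
By (10)–(12), the expression in braces has absolute value at most
$$3M^{-1}e^{-\zeta_0r+2h|\eta|}\le3M^{-1}\exp\Big\{-\frac r{2c}-\frac{\delta r}2+\frac{\delta r'}2\Big\}.$$
The state $cI$ gives $\bar p_-\ge\frac14(2\pi c)^{-N}e^{-(r+r')/c}$. Since $2\zeta_2-\delta-1/c\ge1$, we obtain
$$\int\frac{(\bar p_+-\bar p_-)^2}{\bar p_-}\le\frac{9(qc)^N}{M^2(2\pi)^N}\int e^{-\delta r-r'}\,dy\,dy'=9M^{-2}(q^2c^2/\delta)^{N/2}.$$
This proves part (b). ∎

### D.2 Proof of Theorem 4.2

Apply Proposition 4.7 with
$$\delta=\delta_0N/\log J,\qquad M^2=36J(q^2c^2/\delta)^{N/2}.$$
Since $N\le\log J$, we have $\log M\le C\log J$ and $\delta\log M\le CN$. Therefore
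$$\sin^2\vartheta\ge\frac{J^{-\kappa}}{(\log J)^6}\Big(\frac N{C\log J}\Big)^N. \tag{13}$$
The Kullback–Leibler divergence is at most the chi-squared divergence. Between $\bar p_+^{\otimes J}$ and $\bar p_-^{\otimes J}$ it is therefore at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Let $L=\lfloor K/2\rfloor$. For $\varepsilon\in\{+,-\}^L$, let $V^\varepsilon$ have the blocks $V_{\varepsilon_1},\ldots,V_{\varepsilon_L}$ on disjoint pairs of coordinates. Draw the covariance of block $l$ from $\pi_{\varepsilon_l}$, independently over blocks and times. If $K$ is odd, add a coordinate vector as the last component. Independently at each time, let it have weight one with probability $1/2$ and noise variance $1/q$ otherwise. Give all remaining coordinates variance $1/q$. Then $V^\varepsilon\in\mathcal V_s$, and every draw is an instance of (1).

At each time, every component is active with probability at least $1/4$. Any two components differ in activity with probability at least $1/4$. By Hoeffding's inequality, Assumption 1 fails with probability at most $K^2e^{-J/200}\le1/8$.

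Given an estimator $\widehat V$, let $V^{\hat\varepsilon}$ be a nearest hypothesis in the distance $\operatorname{dist}$. Write $D$ for the Hamming distance between $\hat\varepsilon$ and $\varepsilon$. Because $\vartheta\le\pi/8$, the identity matching is optimal between any two hypotheses. The triangle inequality then gives
$$8D\sin^2\vartheta=\operatorname{dist}^2(V^{\hat\varepsilon},V^\varepsilon)\le4\operatorname{dist}^2(\widehat V,V^\varepsilon).$$

Changing one sign changes the law of only one independent block. Result E.4 thus gives $\mathbb ED\ge L/4$ for uniformly distributed $\varepsilon$. Draws that violate Assumption 1 contribute at most $L/8$ to this expectation. Some instance satisfying Assumption 1 therefore has $\mathbb ED\ge L/8$, and hence
$$\mathcal R\ge\frac L4\sin^2\vartheta.$$
Combining this with (13) and $L\ge K/3$ proves the theorem. ∎

## E Known Results

**Result E.1** (Schwarz–Christoffel map; Akhiezer, 1990). The function $\Theta$ in (4) extends to a conformal map of the open first quadrant onto
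$$\{0<\operatorname{Re}\Theta<\Theta(0),\ -\Theta_1<\operatorname{Im}\Theta<0\},$$
and it is continuous at finite boundary points. The intervals $(0,\alpha)$, $(\alpha,\beta)$ and $(\beta,\infty)$ go to the sides $\operatorname{Im}\Theta=0$, $\operatorname{Re}\Theta=0$ and $\operatorname{Im}\Theta=-\Theta_1$. The positive imaginary axis goes to the side $\operatorname{Re}\Theta=\Theta(0)$. If $\beta=\infty$, the image is a half-strip and the third interval is absent.

**Result E.2** (Two-constants theorem; Ransford, 1995, Section 4.3). Let $F$ be analytic in the right half-plane with $|F|\le A$, and let $|F|\le B$ on a compact segment $I$ of the positive axis. If $\omega$ is the harmonic measure of $I$ at $x$ in the slit half-plane, then $|F(x)|\le A^{1-\omega}B^\omega$.

**Result E.3** (Boucheron, Lugosi and Massart, 2013, Chapter 2). Let $X_1,\ldots,X_m$ be independent. Suppose that either

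(a) $\mathbb E|X_i|^k\le k!\,vB^{k-2}$ for all integers $k\ge2$; or

(b) $(\mathbb E|X_i-\mathbb EX_i|^k)^{1/k}\le(vk)^{1/2}+Bk$ for all integers $k\ge2$, with $B^2\le v$.

Then, with probability at least $1-2e^{-x}$, their average differs from its mean by at most a universal constant times $(vx/m)^{1/2}+Bx/m$.

**Result E.4** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12 and its proof). Let probability laws be indexed by $\{+,-\}^L$, and suppose that neighboring laws have total variation distance at most $1/2$. Under the uniform prior, every estimator of the index has expected Hamming loss at least $L/4$.
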